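\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\meas}{meas}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\Uad}{U_{\textup{ad}}}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\ii}{\mathrm i}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{assu}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{exam}[theo]{Example}

\title{Tikhonov regularization for located controls in a polytope:\\
$L^1$ stability and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\small{\bf Abstract:}
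We study tracking problems for the heat equation with finitely many
time-dependent controls ranging in a convex polytope. The actuators are assumed
to be linearly independent and of equal order. The latter condition is automatic
for a single actuator and for square integrable ones, and we verify it for point
sources and boundary actuators. Nothing is assumed about the structure of the
solution. We prove that the optimal control is Lipschitz stable in $L^1$ under
sufficiently smooth perturbations of the target, uniformly in the Tikhonov
parameter $\alpha\ge0$. This determines the $L^1$ regularization error up to
constant factors for every target. For regular targets, the controls have
uniformly bounded variation and converge at an explicit rate, which ranges from
$\sqrt\alpha$ for square integrable actuators to $\alpha$ for Dirichlet
boundary actuators. If $0$ is interior to the polytope, the rate is sharp in this
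class of targets. The main tool is a norm adapted to the polytope. It also shows
that extremal controls of control-affine systems with commuting inputs in a
polytope have locally bounded variation under the strict generalized
Legendre--Clebsch condition.}

\section{Introduction}

This article is about the limit $\alpha\to0$ in the family of problems
\begin{equation}\label{OCP}\tag{$\mathbb P_\alpha$}
 \min_{u\in\Uad}\ \frac12\norm{Tu-z}_H^2+\frac\alpha2\norm{u}_U^2,
 \qquad \alpha\ge0 .
\end{equation}
Here $I:=(0,T_e)$ is a bounded time interval, $\Omega\subset\R^n$ is a bounded
domain, $U:=L^2(I,\R^D)$, $H:=L^2(I,L^2(\Omega))$, and $z\in H$ is the target.
With a nonempty compact convex polytope $\cU\subset\R^D$, for instance a box, the
admissible set is
\[
 \Uad:=\{u\in U\mid u(t)\in\cU\text{ for almost all }t\in I\}.
\]
The state $y=Tu$ solves
\[
 \partial_ty+Ay=\sum_{i=1}^Du_i(t)g_i,\qquad y(0)=0 .
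\]
The operator $A$ is self-adjoint and positive definite in $L^2(\Omega)$, with
compact inverse and domain $\mathcal D(A)$. The \emph{actuators}
$g_1,\dots,g_D$ are linearly independent elements of the dual space
$\mathcal D(A)^*$.

\begin{exam}\label{ex:act}
Let $A=-\Delta$, with homogeneous Dirichlet conditions except in the third case.
\begin{enumerate}
\item (Square integrable actuators) $g_i\in L^2(\Omega)$. The supports may
overlap in any way.
\item (Point sources) $n\le3$ and $g_i=\delta_{x_i}$ with distinct
$x_i\in\Omega$.
\item (Robin actuators) $\partial_\nu y+\beta y=\sum_iu_ih_i$ on
$\partial\Omega$ with a constant $\beta>0$. Thus $A$ carries the homogeneous
Robin condition and $\langle g_i,\phi\rangle=\int_{\partial\Omega}h_i\phi$.
\item (Dirichlet actuators) $y=\sum_iu_ih_i$ on $\partial\Omega$, that is,
$\langle g_i,\phi\rangle=-\int_{\partial\Omega}h_i\partial_\nu\phi$.
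\end{enumerate}
In the last two cases, $\partial\Omega$ is smooth and the $h_i$ are linearly
independent in $H^\epsilon(\partial\Omega)$ for some $\epsilon\in(0,2]$.
\end{exam}

Let $\bar u_\alpha$ be the solution of \eqref{OCP}, $\bar y_\alpha:=T\bar u_\alpha$
its state, and $\bar q_\alpha:=T^*(\bar y_\alpha-z)$ its \emph{switching function}.
General theory gives $\bar u_\alpha\to\bar u_0$ without a rate, and
$\norm{\bar y_\alpha-\bar y_0}_H=o(\sqrt\alpha)$. The known rates for box
constraints rest on hypotheses about the unknown limit solution. These are the
\emph{measure condition}, which for $D=1$ reads
\begin{equation}\label{E:meas}
 \meas\{t\in I\mid \abs{\bar q_0(t)}\le\epsilon\}\le C\epsilon^\kappa
 \qquad\text{for all }\epsilon>0,
\end{equation}
a source condition, or a combination of the two; see
\cite{WW11a,WW11b,Sey15,Dan18,DH20}. Our starting point is the work of von
Daniels \cite{Dan18}. He shows that \eqref{E:meas} implies
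$\norm{\bar u_\alpha-\bar u_0}_{L^1}\le C\alpha^\kappa$, proves a converse for
$\kappa>1$ (see also \cite{WW13}), and leaves the converse for $\kappa\le1$ open.

Condition \eqref{E:meas} excludes \emph{singular arcs}, that is, intervals on
which $\bar q_0$ vanishes. These occur for analytic data, see
Example~\ref{ex:sat}. They are studied in \cite{Bon14} for a parabolic equation,
and their stability is analyzed in \cite{Fel12} for a scalar control with a
prescribed sequence of arcs. Several other stability properties hold only for
bang-bang solutions \cite{DW23}. Our aim is to find the regularization error
without any hypothesis on the arcs of $\bar u_0$. The problems with distributed
controls that are also treated in \cite{Dan18} are outside our scope.

In the \textbf{second section} we write $T^*T$ as a convolution with a matrix
kernel $k$. Our standing hypothesis, Assumption~\ref{A:order}, asks that the
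actuators be \emph{of equal order}. It does not involve $z$. It holds whenever
$D=1$, and for any $D$ in each case of Example~\ref{ex:act}.

The \textbf{third section} contains the stability result, Theorem~\ref{T:stab}.
In particular, replacing $z$ by $z+Te$ changes $\bar u_\alpha$ by at most
$C\norm{e}_{L^1}$ in $L^1$, with $C$ independent of $z$ and $\alpha\ge0$. For one
control, the mechanism is the $L^1$ contraction principle of Br\'ezis and Strauss
\cite{BS73}, which relies on the maximum principle. Coupled controls have no such
principle. We replace it by a norm on $\R^D$ adapted to the faces of $\cU$. The
dual unit ball of this norm is a convex body of the kind used by Dupuis and Ishii
\cite{DI91} for the Skorokhod problem; see \cite{DR99} for the dual point of view.
We are not aware of an earlier use of it for $L^1$ estimates of optimal controls.

In the \textbf{fourth section} we bound the $L^1$ error from above and below,
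for every $z\in H$, by one functional of the limit solution
(Theorem~\ref{T:two}). For \emph{regular} targets (Definition~\ref{D:X}) we then
bound the variation of $\bar u_\alpha$ uniformly in $\alpha$ and obtain
\begin{equation}\label{E:r}
 \norm{\bar u_\alpha-\bar u_0}_{L^1}\le C\,r(\alpha),\qquad
 r(\alpha):=\int_1^\infty\frac{\alpha}{\alpha+\tr\hat k(\omega)}\,
 \frac{d\omega}{\omega^2}.
\end{equation}
Table~\ref{tab} lists the resulting rates. For square integrable actuators, every
$z\in W^{2,1}(I,L^2(\Omega))$ with $z(T_e)\in\mathcal D(A)$ is regular.

The \textbf{fifth section} shows that a regular target attains the rate
$r(\alpha)$ if $0$ is interior to $\cU$. Examples show that \eqref{E:meas} is not
necessary for $\kappa\le1$, and that the variation bound fails if $\cU$ is a disc.

The \textbf{last section} applies the same norm to systems of obstacle type and
to nonlinear control-affine systems.

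\section{First results}

We write $\abs\cdot$ for the Euclidean norm and the induced matrix norm, and
$\norm\cdot_p$ for the $L^p$ norm on $I$ or on $\R$. Constants $c,C>0$ never
depend on $\alpha$, and $a\asymp b$ means $ca\le b\le Ca$. The Fourier transform
is $\hat f(\omega)=\int f(t)e^{-\ii\omega t}dt$. For $\lambda>0$ we set
\[
 E_\lambda(t):=\frac{e^{-\lambda\abs t}}{2\lambda},\qquad\text{so that}\qquad
 \hat E_\lambda(\omega)=\frac1{\lambda^2+\omega^2},\quad
 \norm{E_\lambda}_1=\lambda^{-2}.
\]
A function $f$ on $\R$ is called \emph{$T_e$-odd} if $f(2T_e-t)=-f(t)$. For a
function $u$ on $I$, we denote by $\tilde u$ its $T_e$-odd extension that vanishes
outside $(0,2T_e)$.

Let $(\phi_j)$ be an orthonormal basis with $A\phi_j=\lambda_j\phi_j$, and let
$\gamma_j:=(\langle g_i,\phi_j\rangle)_i\in\R^D$. Then
$\sum_j\abs{\gamma_j}^2\lambda_j^{-2}<\infty$, and hence
\[
 k:=\sum_j\gamma_j\gamma_j^\top E_{\lambda_j}\in L^1(\R,\R^{D\times D}).
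\]

\begin{lemm}\label{L:conv}
The operator $T:U\to H$ is bounded and injective. The operator $K:=T^*T$ is given
by $Ku=k*\tilde u$ on $I$, and
\begin{equation}\label{E:klow}
 \hat k(\omega)\ge c\,(1+\omega^2)^{-1}\,\mathrm{Id}.
\end{equation}
\end{lemm}
\begin{proof}
The $j$th coefficient of $Tu$ is
$\int_0^te^{-\lambda_j(t-s)}\gamma_j\cdot u(s)\,ds$. Its $L^2$ norm is at most
$\abs{\gamma_j}\lambda_j^{-1}\norm u_U$, so $T$ is bounded. The formula for $K$
follows from
\[
 \int_{\max(t,s)}^{T_e}e^{-\lambda(\tau-t)}e^{-\lambda(\tau-s)}\,d\tau
 =E_\lambda(t-s)-E_\lambda(2T_e-t-s).
\]
By linear independence, finitely many $\gamma_j$ span $\R^D$. This gives
\eqref{E:klow} and injectivity.
\end{proof}

It is convenient to allow more general data. For $d\in L^1(I,\R^D)$, consider
\begin{equation}\label{E:Pd}
 \min_{u\in\Uad}\ \frac12\norm{Tu}_H^2-\int_Id\cdot u+\frac\alpha2\norm u_U^2 .
\end{equation}
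Problem \eqref{OCP} corresponds to $d=T^*z$. Let $P$ be the Euclidean projection
of $\R^D$ onto $\cU$.

\begin{lemm}\label{L:opt}
For $\alpha\ge0$, problem \eqref{E:Pd} has a unique solution $u=u_\alpha[d]$. With
$q:=Ku-d$, it is characterized by
\begin{equation}\label{E:opt}
 u=P(-q/\alpha)\ \text{ if }\alpha>0,\qquad
 u=P(u-q/\epsilon)\ \text{ if }\alpha=0,
\end{equation}
where $\epsilon>0$ is arbitrary. For $\alpha>0$, the map $d\mapsto u_\alpha[d]$ is
continuous from $L^1$ to $U$. Moreover, $v:=u_\alpha[d]-u_0[d]$ satisfies
\begin{equation}\label{E:energy}
 \norm{Tv}_H^2+\alpha\norm v_U^2\le-\alpha(u_0[d],v)_U,
\end{equation}
and $v\to0$ in $U$ as $\alpha\to0$.
\end{lemm}
\begin{proof}
The functional is strictly convex and continuous on the closed, convex and
$L^\infty$-bounded set $\Uad$. Hence it has a unique minimizer. The variational
inequality for it is equivalent to $(\alpha u+q)\cdot(a-u)\ge0$ almost everywhere
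for all $a\in\cU$, and this is \eqref{E:opt}. Adding the variational inequalities
for two solutions gives \eqref{E:energy}, and also
$\alpha\norm{u_\alpha[d_1]-u_\alpha[d_2]}_U^2\le C\norm{d_1-d_2}_1$. By
\eqref{E:energy}, $Tv\to0$. Since $T$ is injective and $v$ is bounded,
$v\rightharpoonup0$. Using \eqref{E:energy} again, we get $v\to0$.
\end{proof}

We next describe the scalar kernels with which $k$ will be compared. A
\emph{Stieltjes function} is a function on $(0,\infty)$ of the form
\[
 S(x)=\frac ax+b+\int_{(0,\infty)}\frac{d\nu(\lambda)}{\lambda^2+x},\qquad
 a,b\ge0,\quad\nu\ge0,\quad\int\frac{d\nu(\lambda)}{1+\lambda^2}<\infty .
\]
We use the following fact \cite[Theorems 6.2 and 7.3]{SSV12}: if $S\not\equiv0$ is
a Stieltjes function, then so is $1/(xS(x))$.

If $S\not\equiv0$ is bounded and vanishes at infinity, then $a=b=0$, and
$S(\omega^2)$ is the Fourier transform of the positive, even and integrable
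function $\int E_\lambda\,d\nu(\lambda)$. We call such a function a
\emph{Stieltjes kernel}. For example, $(1+\omega^2)^{-s/2}$ is the transform of a
Stieltjes kernel if $0<s\le2$.

\begin{lemm}\label{L:stieltjes}
Let $k_0$ be a Stieltjes kernel.
\begin{enumerate}
\item For $\alpha>0$ there is a Stieltjes kernel $F_\alpha$ with
$\hat F_\alpha=\hat k_0/(\alpha+\hat k_0)$. It satisfies
\begin{equation}\label{E:F}
 F_\alpha\ge0,\qquad\norm{F_\alpha}_1\le1,\qquad
 \alpha F_\alpha=k_0-k_0*F_\alpha .
\end{equation}
\item There is an even finite signed measure $\sigma$ such that
$\eta=k_0*\sigma*(\eta-\eta'')$ for all $\eta\in W^{2,1}(\R)$.
\end{enumerate}
\end{lemm}
\begin{proof}
Write $\hat k_0(\omega)=S(\omega^2)$.

1. Apply the fact above to the Stieltjes function $1/x+\alpha/(xS(x))$. It shows
that $S/(\alpha+S)$ is a Stieltjes function. This function is bounded by $1$ and
vanishes at infinity. The identity in \eqref{E:F} is checked on Fourier transforms.

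2. The representation of $1/(xS(x))$ gives
\[
 \frac1{\hat k_0(\omega)}=a+b\omega^2+\int\frac{\omega^2}{\lambda^2+\omega^2}\,
 d\nu(\lambda).
\]
Divide by $1+\omega^2$. The first two terms become transforms of finite measures.
The integrand becomes the transform of
$E_1-\lambda^2E_\lambda*E_1=E_\lambda-E_1*E_\lambda$, whose $L^1$ norm is at most
$2\min(1,\lambda^{-2})$. This bound is $\nu$-integrable.
\end{proof}

\begin{assu}[Actuators of equal order]\label{A:order}
There are a Stieltjes kernel $k_0$, a symmetric positive definite matrix $G$, and
$\rho\in L^1(\R,\R^{D\times D})$ with
\[
 k=Gk_0+k_0*\rho .
\]
\end{assu}

Note that $\rho$ is then even. Also $\tr\hat k\asymp\hat k_0$, because the quotient
is continuous, positive, and tends to $\tr G$ at infinity.

\begin{lemm}\label{L:examples}
Assumption~\ref{A:order} holds whenever $D=1$. It also holds for any $D$ in each
case of Example~\ref{ex:act}, with $\hat k_0=(1+\omega^2)^{-s/2}$ and $s=2$,
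$2-n/2$, $3/2$ and $1/2$, respectively.
\end{lemm}
\begin{proof}
For $D=1$ take $k_0=k$, $G=1$ and $\rho=0$. If all $g_i\in L^2(\Omega)$, then
$\sum\abs{\gamma_j}^2<\infty$. We take $k_0=E_1$, the Gram matrix
$G=\sum\gamma_j\gamma_j^\top$, and
$\rho=\sum(1-\lambda_j^2)\gamma_j\gamma_j^\top E_{\lambda_j}$.

In the other cases it suffices to find a positive definite $G$ and $\delta>0$ with
\begin{equation}\label{E:asym}
 \omega^s\hat k(\omega)=G+O(\omega^{-\delta})\qquad(\omega\to\infty).
\end{equation}
Indeed, $m:=(1+\omega^2)^{s/2}\hat k-G$ is smooth and even. Termwise
differentiation gives $\abs{\hat k'}\le2\tr\hat k/\omega$. Hence
$\abs m\le C\omega^{-\delta}$ and $\abs{m'}\le C/\omega$ for $\omega\ge1$, where we
may assume $\delta\le1$. Split $m=\sum_{l\ge0}m_l$ by a smooth dyadic partition of
unity. By the Carlson--Beurling inequality
$\norm f_1^2\le C\norm{\hat f}_2\norm{\hat f'}_2$, the inverse transform of $m_l$
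has $L^1$ norm at most $C2^{-l\delta/2}$. Thus $m=\hat\rho$ with $\rho\in L^1$.

To prove \eqref{E:asym}, fix $a\in\R^D$ and note that
\[
 a\cdot\hat k(\omega)a=\norm Y_{L^2(\Omega)}^2,\qquad
 Y:=(A+\ii\omega)^{-1}\sum_ia_ig_i .
\]
We approximate $Y$ and use $\norm{(A+\ii\omega)^{-1}}\le1/\omega$ in $L^2(\Omega)$.

\emph{Point sources.} The decaying fundamental solution $\Gamma$ of
$\ii\omega-\Delta$ on $\R^n$ satisfies $\norm\Gamma_{L^2}^2=c_n\omega^{n/2-2}$ by
Plancherel's theorem. Its $H^1$ norm outside a fixed ball around the origin is
$O(e^{-c\sqrt\omega})$. Take cutoff functions $\chi_i$ with disjoint supports in
$\Omega$, equal to $1$ near $x_i$. Then
$Y=\sum a_i\chi_i\Gamma(\cdot-x_i)+O(e^{-c\sqrt\omega})$ in $L^2(\Omega)$. This
gives \eqref{E:asym} with $G=c_n\mathrm{Id}$.

\emph{Boundary actuators.} Let $h:=\sum a_ih_i$ and suppose first that
$h\in H^2(\partial\Omega)$. Extend $h$ constantly along normals. With
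$\ell:=\operatorname{dist}(\cdot,\partial\Omega)$, $\mu:=\sqrt{\ii\omega}$ and a
cutoff function $\chi$ of small support, equal to $1$ near $0$, put
$Z:=\chi(\ell)he^{-\mu\ell}$. The terms of order $\mu^2$ in $(\ii\omega-\Delta)Z$
cancel. Since $\operatorname{Re}\mu=\sqrt{\omega/2}$, we obtain
\begin{gather*}
 \norm{(\ii\omega-\Delta)Z}_{L^2(\Omega)}\le C\omega^{1/4}\norm h_{H^2(\partial\Omega)},\\
 \norm Z_{L^2(\Omega)}^2=(2\omega)^{-1/2}\norm h_{L^2(\partial\Omega)}^2
 \bigl(1+O(\omega^{-1/2})\bigr).
\end{gather*}
The function $Z$ has Dirichlet data $h$, and $Z/(\mu+\beta)$ has Robin data $h$.
In both cases it follows that
\begin{equation}\label{E:layer}
 \abs[\big]{\omega^{s/2}\norm Y_{L^2(\Omega)}-2^{-1/4}\norm h_{L^2(\partial\Omega)}}
 \le C\omega^{-1/2}\norm h_{H^2(\partial\Omega)} .
\end{equation}
For $\omega\ge1$, the function $\zeta=(A+\ii\omega)^{-1}\varphi$ satisfies
$\norm\zeta_{H^l}\le C\omega^{l/2-1}\norm\varphi_{L^2}$ for $l=0,1,2$. Apply the
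trace inequality
$\norm\zeta_{L^2(\partial\Omega)}^2\le C\norm\zeta_{L^2}\norm\zeta_{H^1}$ to
$\zeta$ or to $\nabla\zeta$. By duality,
$\omega^{s/2}\norm Y_{L^2(\Omega)}\le C\norm h_{L^2(\partial\Omega)}$ for every
$h\in L^2(\partial\Omega)$. Finally, $h\in H^\epsilon(\partial\Omega)$ can be
written as $h^{(1)}+h^{(2)}$ with
$\norm{h^{(1)}}_{L^2}+\omega^{-1/2}\norm{h^{(2)}}_{H^2}\le C\omega^{-\epsilon/4}$.
So the left-hand side of \eqref{E:layer} is $O(\omega^{-\epsilon/4})$. This is
\eqref{E:asym} with $G_{il}=2^{-1/2}(h_i,h_l)_{L^2(\partial\Omega)}$.
\end{proof}

\textbf{Assumption~\ref{A:order} is in force from here to the end of
Section~\ref{S:sharp}.} Data will be measured in the following space.

\begin{defi}\label{D:X}
The space $X$ consists of the restrictions $\eta$ to $I$ of the functions $k_0*f$
with $T_e$-odd $f\in L^1(\R,\R^D)$. The norm $\norm\eta_X$ is the infimum of
$\norm f_1$ over all such $f$. If $f$ can be chosen of bounded variation, we write
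$\eta\in X_{BV}$. A target $z\in H$ is \emph{regular} if $T^*z\in X_{BV}$.
\end{defi}

For square integrable actuators we use $k_0=E_1$. Then $X$ is the space of all
$\eta\in W^{2,1}(I,\R^D)$ with $\eta(T_e)=0$, with an equivalent norm. In general
we have the following.

\begin{lemm}\label{L:X}
Let $\theta\in[0,1]$ be such that all $g_i\in\mathcal D(A^\theta)^*$.
\begin{enumerate}
\item $\norm{Ke}_X\le C\norm e_1$ for $e\in U$. If $e$ has bounded variation, then
$Te$ is regular.
\item If $\eta\in W^{2,1}(I,\R^D)$ and $\eta(T_e)=0$, then
$\norm\eta_X\le C\norm\eta_{W^{2,1}}$. If also $\eta\in W^{3,1}$, then
$\eta\in X_{BV}$.
\item $\norm{T^*z}_X\le C\norm z_{W^{1,1}(I,\mathcal D(A^\theta))}$. Every
$z\in W^{2,1}(I,\mathcal D(A^\theta))$ with $z(T_e)\in\mathcal D(A^{1+\theta})$ is
regular.
\end{enumerate}
\end{lemm}
\begin{proof}
1. Take $f=G\tilde e+\rho*\tilde e$.

2. Extend $\eta$ boundedly to a compactly supported $T_e$-odd function in
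$W^{2,1}(\R)$, and take $f=\sigma*(\eta-\eta'')$. If $\eta\in W^{3,1}(I)$, the
extension can be chosen such that $\eta''$ has bounded variation.

3. We have $T^*z=\sum\gamma_jp_j$, where $-p_j'+\lambda_jp_j=z_j:=(z,\phi_j)$ and
$p_j(T_e)=0$. Any solution of $-p'+\lambda p=\zeta$ with $\lambda>0$ satisfies
$\norm{p'}_1\le\abs{p(T_e)}+2\norm\zeta_1$. Apply this to $p_j'$ and $p_j''$, whose
final values are $-z_j(T_e)$ and $-\lambda_jz_j(T_e)-z_j'(T_e)$. We get
\[
 \norm{p_j}_{W^{2,1}}\le C\norm{z_j}_{W^{1,1}},\qquad
 \norm{p_j}_{W^{3,1}}\le C\bigl(\norm{z_j}_{W^{2,1}}+\lambda_j\abs{z_j(T_e)}\bigr).
\]
Multiply by $\abs{\gamma_j}$ and sum, using the Cauchy--Schwarz inequality under
the time integrals and $\sum\abs{\gamma_j}^2\lambda_j^{-2\theta}<\infty$. Then
part~2 applies.
\end{proof}

\section{Stability without structural assumptions}

In the next two lemmas, $\cU$ may be any nonempty closed convex polyhedron. For
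each face of $\cU$, including $\cU$ itself, choose an orthonormal basis of the
linear space parallel to its affine hull. Let $\cE$ be the finite set of all these
vectors together with the coordinate vectors, and define the convex cone
\[
 \cM:=\Bigl\{\sum_{e\in\cE}\mu_e\,ee^\top\Bigm|\mu_e\ge0\Bigr\}.
\]
For a box, we can take for $\cM$ the nonnegative diagonal matrices.

\begin{lemm}\label{L:proj}
There is a bounded Borel map $\Pi:\R^D\times\R^D\to\cM$ with
\[
 P(x_1)-P(x_2)=\Pi(x_1,x_2)(x_1-x_2).
\]
\end{lemm}
\begin{proof}
For a face of $\cU$, consider the set of all $x$ such that $P(x)$ lies in its
relative interior. This set is the sum of that relative interior and the normal
cone of the face, so it is convex. On it, $P$ agrees with the projection onto the
affine hull of the face. The linear part $\Pi_0(x)$ of this projection belongs to
$\cM$. These finitely many sets partition $\R^D$, and they cut the segment from
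$x_2$ to $x_1$ into finitely many intervals. Since $P$ is continuous,
$\Pi(x_1,x_2):=\int_0^1\Pi_0(x_2+t(x_1-x_2))\,dt$ has the required property.
\end{proof}

For $D=1$, an $L^1$ estimate comes from testing with the sign function, which is
the derivative of the absolute value. The following lemma provides a substitute
for any $D$ and any coupling matrix.

\begin{lemm}\label{L:norm}
For every symmetric positive definite matrix $G$ there is a norm $\Phi$ on $\R^D$
such that
\begin{equation}\label{E:key}
 \xi\cdot GMw\ge\abs{Mw}\qquad
 \text{for all }w\in\R^D,\ \xi\in\partial\Phi(w),\ M\in\cM .
\end{equation}
\end{lemm}
\begin{proof}
First let $G=\mathrm{Id}$. We use only that $\cE$ is a finite set of unit vectors.
Let $\mathcal L$ be the family of all intersections of hyperplanes $e^\perp$,
$e\in\cE$, including $\R^D$. Let $P_L$ be the orthogonal projection onto
$L\in\mathcal L$, and let $\delta\in(0,1]$ be the smallest nonzero value of
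$\abs{P_Le}$ for $L\in\mathcal L$ and $e\in\cE$. Put $s_0:=0$ and
$s_j:=\frac12(\delta/3)^{D-j}$ for $1\le j\le D$, so that
$s_j\le\delta s_{j+1}/3$. The set
\[
 \mathcal B:=\{\xi\in\R^D\mid\abs{P_L\xi}^2\le1-s_{\operatorname{codim}L}^2
 \text{ for all }L\in\mathcal L\}
\]
is convex, compact and symmetric, and all its constraints are strict at $0$. Hence
$\Phi_0(w):=\max_{\xi\in\mathcal B}\xi\cdot w$ is a norm, and $\partial\Phi_0(w)$
is the set of maximizers.

Let $\xi\in\partial\Phi_0(w)$, and let $e\in\cE$ with $e\cdot w>0$. By the Lagrange
multiplier rule, $w$ is a nonnegative combination of the vectors $P_L\xi$ whose
constraints are active. So $e\cdot P_L\xi>0$ for some active $L$, say of
codimension $j$. In particular $P_Le\ne0$. The space
$L':=L\cap e^\perp\in\mathcal L$ is the orthogonal complement of $P_Le$ in $L$ and
has codimension $j+1$. Therefore
\[
 \frac{(e\cdot P_L\xi)^2}{\abs{P_Le}^2}=\abs{P_L\xi}^2-\abs{P_{L'}\xi}^2
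 \ge s_{j+1}^2-s_j^2\ge\frac89s_{j+1}^2 .
\]
Also $\abs{\xi-P_L\xi}^2=\abs\xi^2-\abs{P_L\xi}^2\le s_j^2$, because $\abs\xi\le1$.
Together these give
\[
 e\cdot\xi\ge\frac{\sqrt8}3\,\delta s_{j+1}-s_j\ge\frac{\delta s_1}2=:c_0 .
\]
By symmetry, $e\cdot w<0$ implies $e\cdot\xi\le-c_0$. For $M=\sum\mu_eee^\top$ we
conclude
\[
 \xi\cdot Mw=\sum_e\mu_e(e\cdot w)(e\cdot\xi)
 \ge c_0\sum_e\mu_e\abs{e\cdot w}\ge c_0\abs{Mw}.
\]

For general $G$, construct $\Phi_0$ from the normalized vectors $G^{1/2}e$,
$e\in\cE$, and set $\Phi(w):=\Lambda\Phi_0(G^{-1/2}w)$ with $\Lambda>0$. Any
$\xi\in\partial\Phi(w)$ equals $\Lambda G^{-1/2}\xi_0$ with
$\xi_0\in\partial\Phi_0(G^{-1/2}w)$. Hence
\[
 \xi\cdot GMw=\Lambda\,\xi_0\cdot(G^{1/2}MG^{1/2})G^{-1/2}w
 \ge\Lambda c_0\abs{G^{1/2}Mw}.
\]
This is at least $\abs{Mw}$ if $\Lambda$ is large enough.
\end{proof}

By Lemma~\ref{L:proj}, the difference of two regularized solutions solves a linear
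equation with a coefficient $M(t)\in\cM$. This coefficient can be as large as
$1/\alpha$, and we know nothing about its dependence on $t$. We therefore need an
estimate that is uniform in $M$.

\begin{lemm}\label{L:lin}
Let $M:\R\to\cM$ be bounded and measurable, with $M=0$ outside $[0,2T_e]$. If
$v\in L^2(\R,\R^D)$ and $f\in L^1\cap L^2(\R,\R^D)$ satisfy
\[
 v=-M(k*v-k_0*f),
\]
then $\norm v_1\le C\norm f_1$ with $C$ independent of $M$ and $f$.
\end{lemm}
\begin{proof}
Let $\Phi$ be the norm of Lemma~\ref{L:norm} for the matrix $G$ of
Assumption~\ref{A:order}. Choose $C_\Phi$ with $\Phi\le C_\Phi\abs\cdot$.

\emph{Step 1.} We show for all $a,b\in L^1(\R,\R^D)$ that
\begin{equation}\label{E:kato}
 a=-M\bigl(k_0*(Ga+b)\bigr)\quad\Longrightarrow\quad\norm a_1\le C_\Phi\norm b_1 .
\end{equation}
Put $h:=Ga+b$ and $w:=k_0*h$. By \eqref{E:F}, $w=F_\epsilon*(w+\epsilon h)$ for
every $\epsilon>0$. The triangle inequality for $\Phi$ and
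$\norm{F_\epsilon}_1\le1$ give
\[
 0\le\int_\R\frac{\Phi(w+\epsilon h)-\Phi(w)}\epsilon .
\]
The integrand is bounded in modulus by $\Phi(h)$. As $\epsilon\to0$, it tends to
$\max_{\xi\in\partial\Phi(w)}\xi\cdot h$. Since $a=-Mw$, this limit is at most
$-\abs a+\Phi(b)$ by \eqref{E:key}. Dominated convergence proves \eqref{E:kato}.

\emph{Step 2.} Write $\rho=\rho_1+\rho_2$, where $\rho_1$ is smooth with compact
support and $\norm{\rho_2}_1\le\min(1/(2C_\Phi),\lambda_{\min}(G))$. Let $K_2$ be
convolution with $Gk_0+k_0*\rho_2$. By Plancherel's theorem, $(K_2a,a)\ge0$ on
$L^2$. So $\mathrm{Id}+M^{1/2}K_2M^{1/2}$ is invertible by the Lax--Milgram lemma,
and hence so is $\mathrm{Id}+MK_2$. Let $v_1\in L^2$ solve
\[
 v_1=-M(K_2v_1-k_0*f).
\]
It has bounded support, so $v_1\in L^1$. From \eqref{E:kato} with
$b=\rho_2*v_1-f$ we get $\norm{v_1}_1\le2C_\Phi\norm f_1$.

\emph{Step 3.} The remainder $v_2:=v-v_1$ solves
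\begin{equation}\label{E:v2}
 v_2=-M(k*v_2+k_0*\rho_1*v_1).
\end{equation}
We apply \eqref{E:kato} with $b=\rho*v_2+\rho_1*v_1$ and absorb the term with
$\rho_2$. This yields
\[
 \norm{v_2}_1\le C\norm{\rho_1*v_2}_1+C\norm f_1 .
\]
Since $M\ge0$, the scalar product of $v_2$ with the bracket in \eqref{E:v2} is
nonpositive. Thus
\[
 (k*v_2,v_2)\le\norm{k_0*\rho_1}_\infty\norm{v_1}_1\norm{v_2}_1
 \le C\norm f_1\norm{v_2}_1 .
\]
The function $\rho_1*v_2$ is supported in a fixed bounded interval, and
$\abs{\hat\rho_1}^2\le C/(1+\omega^2)$. With \eqref{E:klow} we obtain
\[
 \norm{\rho_1*v_2}_1^2\le C\norm{\rho_1*v_2}_2^2\le C(k*v_2,v_2)
 \le C\norm f_1\norm{v_2}_1 .
\]
Young's inequality now gives $\norm{v_2}_1\le C\norm f_1$.
\end{proof}

\begin{theo}\label{T:stab}
Let Assumption~\ref{A:order} hold. There is a constant $C$ such that, for all
$\alpha\ge0$ and $d\in L^1(I,\R^D)$, the difference
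$v:=u_\alpha[d+\eta]-u_\alpha[d]$ satisfies
\begin{align}
 \norm v_1&\le C\norm\eta_X&&\text{if }\eta\in X,\label{E:stab1}\\
 \norm{Kv}_\infty&\le C\norm\eta_\infty&&\text{if }\eta\in L^\infty(I,\R^D).
 \label{E:stab2}
\end{align}
\end{theo}
\begin{proof}
By Lemma~\ref{L:opt}, the case $\alpha=0$ follows by passing to the limit. So let
$\alpha>0$. By \eqref{E:opt} and Lemma~\ref{L:proj}, there is a bounded measurable
$M:I\to\cM$ with
\begin{equation}\label{E:linI}
 v=-M(Kv-\eta).
\end{equation}
Let $\eta=k_0*f$ on $I$ with $T_e$-odd $f\in L^1$. By truncation of $f$ and the
continuity statement of Lemma~\ref{L:opt}, we may assume $f\in L^2$. Extend $M$ by
$M(2T_e-t):=M(t)$, and by zero outside $(0,2T_e)$. As $k$ and $k_0$ are even,
$\tilde v=-M(k*\tilde v-k_0*f)$ on $\R$. Lemma~\ref{L:lin} gives \eqref{E:stab1}.

Now let $\eta\in L^\infty$. Equation \eqref{E:linI} says that $v=N\eta$ with the
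self-adjoint operator
\[
 N:=(\mathrm{Id}+MK)^{-1}M=M^{1/2}(\mathrm{Id}+M^{1/2}KM^{1/2})^{-1}M^{1/2}.
\]
For $e\in U$, the function $NKe$ solves \eqref{E:linI} with $Ke$ in place of
$\eta$. The argument above, with $f=G\tilde e+\rho*\tilde e$, shows
$\norm{NKe}_1\le C\norm e_1$. By duality,
\begin{equation}\label{E:dual}
 \norm{KN\eta}_\infty\le C\norm\eta_\infty .
\end{equation}
This holds for every bounded measurable $M:I\to\cM$ and proves \eqref{E:stab2}.
\end{proof}

For square integrable actuators, Theorem~\ref{T:stab} and Lemma~\ref{L:X} show
that $z\mapsto\bar u_0$ is globally Lipschitz from $W^{1,1}(I,L^2(\Omega))$ to
$L^1(I,\R^D)$. In these norms, the limit problem is well-posed.

\section{Convergence rates}

For a target $z\in H$ with limit solution $\bar u_0$ and switching function
$\bar q_0$, set
\[
 \mathcal K(\alpha):=\inf_{\psi\in X}\Bigl(
 \norm{\bar u_0-P(\psi-\bar q_0/\alpha)}_1+\alpha\norm\psi_X\Bigr).
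\]

\begin{theo}\label{T:two}
Let Assumption~\ref{A:order} hold. There are constants $c,C>0$ such that, for all
$z\in H$ and $\alpha>0$,
\begin{equation}\label{E:two}
 c\,\mathcal K(\alpha)\le\norm{\bar u_\alpha-\bar u_0}_1\le C\,\mathcal K(\alpha)
 \qquad\text{and}\qquad
 \norm{\bar q_\alpha-\bar q_0}_\infty\le C\alpha .
\end{equation}
\end{theo}
\begin{proof}
Let $d:=T^*z$, $\psi\in X$ and $u:=P(\psi-\bar q_0/\alpha)$. With
$\eta:=\alpha\psi+K(u-\bar u_0)$ we have $Ku-(d+\eta)=\bar q_0-\alpha\psi$. By
\eqref{E:opt}, this means $u=u_\alpha[d+\eta]$. Estimate \eqref{E:stab1} and
Lemma~\ref{L:X}.1 give
\[
 \norm{u-\bar u_\alpha}_1\le C\bigl(\alpha\norm\psi_X+\norm{u-\bar u_0}_1\bigr),
\]
and the upper bound follows from the triangle inequality.

For the lower bound take $\psi:=K(\bar u_0-\bar u_\alpha)/\alpha$. Then
$P(\psi-\bar q_0/\alpha)=\bar u_\alpha$ and
$\alpha\norm\psi_X\le C\norm{\bar u_\alpha-\bar u_0}_1$.

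Finally, $\bar u_0=P(\bar u_0-\bar q_0/\alpha)$ means that
$\bar u_0=u_\alpha[d+\alpha\bar u_0]$. The last estimate is therefore
\eqref{E:stab2} with $\eta=\alpha\bar u_0$.
\end{proof}

Thus $\mathcal K(\alpha)=O(\alpha^\kappa)$ is necessary and sufficient for the
$L^1$ rate $\alpha^\kappa$, for every $\kappa>0$. If $D=1$, the choice $\psi=0$
recovers the rate obtained in \cite{Dan18} from \eqref{E:meas}. The last estimate
in \eqref{E:two} also shows, for $D=1$, that the inactive set of $\bar u_\alpha$
lies in $\{\abs{\bar q_0}\le C\alpha\}$. So in our setting the restriction
$\kappa\ge1$ can be dropped from \cite[Lemma 17]{Dan18}.

To bound $\mathcal K(\alpha)$ in terms of the data, we need regularity of
$\bar u_0$. We obtain it by comparing a solution with its translates.

\begin{theo}\label{T:BV}
Let Assumption~\ref{A:order} hold, and let $z$ be regular, with $T^*z=k_0*f$ on $I$
as in Definition~\ref{D:X}. Then
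\[
 \Var(\bar u_\alpha)\le C(1+\Var f)\qquad\text{for all }\alpha\ge0,
\]
where $\Var$ is the essential total variation and $C$ does not depend on $z$.
\end{theo}
\begin{proof}
By lower semicontinuity of the variation, we may assume $\alpha>0$. Put
$u:=\bar u_\alpha$ and $q:=k*\tilde u-k_0*f$ on $\R$. Since $q$ is $T_e$-odd,
\[
 \tilde u=P(-q/\alpha)\ \text{ on }(0,T_e),\qquad
 \tilde u=-P(q/\alpha)\ \text{ on }(T_e,2T_e),
\]
and $\tilde u=0$ elsewhere. For $\tau>0$ write
$\delta_\tau a:=a(\cdot+\tau)-a$. Let $Z$ be the set of all $t$ such that
$[t,t+\tau]$ contains $0$, $T_e$ or $2T_e$. Split $\delta_\tau\tilde u=v+b$ with
$b:=\chi_Z\delta_\tau\tilde u$. Then $\norm b_1\le C\tau$.

By Lemma~\ref{L:proj}, $v=-M\delta_\tau q$ with a bounded measurable $M:\R\to\cM$
that vanishes on $Z$ and outside $(0,2T_e)$. In other words,
\[
 v=-M\bigl(k*v-k_0*(\delta_\tau f-Gb-\rho*b)\bigr).
\]
Lemma~\ref{L:lin} gives $\norm v_1\le C(\tau\Var f+\tau)$. Hence
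$\norm{\delta_\tau\tilde u}_1\le C(1+\Var f)\tau$ for all $\tau>0$, which is the
claim.
\end{proof}

\begin{theo}\label{T:rate}
Let Assumption~\ref{A:order} hold and let $z$ be regular. With $r$ from
\eqref{E:r} and a constant $C$ depending on $z$, we have for all $\alpha>0$
\begin{gather*}
 \norm{\bar u_\alpha-\bar u_0}_1\le Cr(\alpha),\qquad
 \norm{\bar u_\alpha-\bar u_0}_U\le C\sqrt{r(\alpha)},\\
 \norm{\bar y_\alpha-\bar y_0}_H\le C\sqrt{\alpha\,r(\alpha)} .
\end{gather*}
Moreover, $r(\alpha)\le C\sqrt\alpha$.
\end{theo}
\begin{proof}
Put $u:=\bar u_0$ and $\psi:=F_\alpha*\tilde u$. By \eqref{E:F},
$\alpha\psi=k_0*(\tilde u-\psi)$, so $\alpha\norm\psi_X\le\norm{\tilde u-\psi}_1$.
Since $u=P(u-\bar q_0/\alpha)$, we also have
$\abs{u-P(\psi-\bar q_0/\alpha)}\le\abs{u-\psi}$ on $I$. Theorem~\ref{T:BV} gives
$\norm{\tilde u(\cdot-t)-\tilde u}_1\le C\min(\abs t,1)$. Hence
\[
 \mathcal K(\alpha)\le2\norm{\tilde u-F_\alpha*\tilde u}_1\le Cr_0(\alpha),
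\]
where
\[
 r_0(\alpha):=1-\norm{F_\alpha}_1+\int_\R\min(\abs t,1)F_\alpha(t)\,dt .
\]
With $\chi:=\chi_{(0,1)}$, Plancherel's theorem yields
\[
 r_0(\alpha)=\int_\R(\chi-F_\alpha*\chi)\chi
 =\frac4\pi\int_0^\infty\frac\alpha{\alpha+\hat k_0(\omega)}\,
 \frac{\sin^2(\omega/2)}{\omega^2}\,d\omega .
\]
The first factor in the last integrand increases with $\omega$. So the integral is
comparable to $\int_1^\infty\alpha(\alpha+\hat k_0)^{-1}\omega^{-2}d\omega$; for
the lower bound, compare each period of $\sin^2(\omega/2)$ with the next one. As
$\hat k_0\asymp\tr\hat k$, we get
\begin{equation}\label{E:r0}
 r_0(\alpha)\asymp r(\alpha).
\end{equation}
Now Theorem~\ref{T:two} gives the first estimate, and \eqref{E:energy} gives the
other two. The bound on $r$ follows from \eqref{E:klow}.
\end{proof}

\begin{table}[hbt]
\centering
\begin{tabular}{l|c|c|c}
\hline
actuators & $s$ & $\norm{\bar u_\alpha-\bar u_0}_1$ & $\norm{\bar y_\alpha-\bar y_0}_H$\\
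\hline
square integrable & $2$ & $\alpha^{1/2}$ & $\alpha^{3/4}$\\
Robin; points with $n=1$ & $3/2$ & $\alpha^{2/3}$ & $\alpha^{5/6}$\\
points with $n=2$ & $1$ & $\alpha\abs{\log\alpha}$ & $\alpha\abs{\log\alpha}^{1/2}$\\
Dirichlet; points with $n=3$ & $1/2$ & $\alpha$ & $\alpha$\\
\hline
\end{tabular}
\caption{Rates of Theorem~\ref{T:rate} as $\alpha\to0$ for Example~\ref{ex:act}
and regular targets. Without a hypothesis on $\bar u_0$,
\cite[Theorem 11]{Dan18} gives no rate for the control and $o(\sqrt\alpha)$ for the
state.}
\label{tab}
\end{table}

For square integrable actuators and regular targets, these are the rates that
\cite{Dan18} derives from \eqref{E:meas} with $\kappa=1/2$. In this case $k'$ and
$k_0'$ are integrable, so $\norm{\bar u_\alpha'}_\infty\le C/\alpha$. Interpolation
with Theorem~\ref{T:BV} gives $\norm{\bar u_\alpha'}_p\le C\alpha^{1/p-1}$. In
\cite[Lemma 19]{Dan18}, this bound requires a measure condition with $\kappa=1$.

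The proofs also cover boxes with time-dependent bounds $a(t)\le u\le b(t)$, since
the cone $\cM$ does not depend on the bounds. Theorems~\ref{T:stab} and~\ref{T:two}
then hold for $a,b\in L^\infty$. Theorems~\ref{T:BV} and~\ref{T:rate} hold if $a$
and $b$ have bounded variation. Indeed, the change of the bounds contributes a term
of $L^1$ norm $O(\tau)$ to $\delta_\tau\tilde u$, which is treated like the part
supported in $Z$.

\section{Sharpness of the rates and necessity of the assumptions}\label{S:sharp}

We first show that the $L^1$ rate of Theorem~\ref{T:rate} is the best possible for
the class of regular targets.

\begin{theo}\label{T:sharp}
Let Assumption~\ref{A:order} hold, and let $0$ be an interior point of $\cU$. There
is a regular target with $\norm{\bar u_\alpha-\bar u_0}_1\ge c\,r(\alpha)$ for all
$\alpha>0$.
\end{theo}
\begin{proof}
Let $J:=(T_e/3,2T_e/3)$, $a\in\R^D\setminus\{0\}$ and $z:=T(a\chi_J)$. This target
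is regular by Lemma~\ref{L:X}.1. The minimizer without constraints is
$K(\alpha+K)^{-1}(a\chi_J)$. By \eqref{E:dual} with $M=\mathrm{Id}/\alpha$, it is
bounded by $C\abs a$. Fix $a$ so small that this minimizer is admissible for all
$\alpha$, and that $a\in\cU$. Then $\bar u_0=a\chi_J$, and
$e:=\bar u_\alpha-\bar u_0$ satisfies $\alpha\bar u_\alpha=-Ke$.

The function $\psi:=-k*\tilde e/\alpha$ on $\R$ extends $\bar u_\alpha$. By
\eqref{E:F}, $\psi-F_\alpha*\psi=-F_\alpha*(G\tilde e+\rho*\tilde e)$. Hence
\[
 \norm{\psi-F_\alpha*\psi}_1\le C\norm e_1,\qquad\norm\psi_1\le C\norm e_1/\alpha .
\]
On $\R$ we have $a\chi_J=\psi-e\chi_I-\psi\chi_{\R\setminus I}$. Subtract from this
identity its convolution with $F_\alpha$, and integrate over $J$. This gives
\[
 \abs a\int_J(1-F_\alpha*\chi_J)\le C\norm e_1
 +\norm\psi_1\int_{\abs t\ge T_e/3}F_\alpha .
\]
The last integral is at most
\[
 C\int_\R\Bigl(1-\frac{\sin t}t\Bigr)F_\alpha(t)\,dt
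 \le C\int_0^1(1-\hat F_\alpha(\omega))\,d\omega\le C\alpha .
\]
The integral on the left equals
$\meas(J)(1-\norm{F_\alpha}_1)+\int\min(\abs t,\meas J)F_\alpha$, which is at least
$c\,r_0(\alpha)$. With \eqref{E:r0} we conclude $r(\alpha)\le C\norm e_1$.
\end{proof}

In the following examples, $g_i=\phi_i$. Then each component of $Ku$ satisfies
$-(Ku)_i''+\lambda_i^2(Ku)_i=u_i$. We prescribe $\bar u_0$ and $\bar q_0\in H^1$
such that $\bar q_0(T_e)=0$ and $\bar u_0(t)$ minimizes $\bar q_0(t)\cdot u$ over
$u\in\cU$. They are the solution and the switching function for the target
\begin{equation}\label{E:target}
 z:=\sum_i(-d_i'+\lambda_id_i)\phi_i,\qquad d:=K\bar u_0-\bar q_0,
\end{equation}
because $T^*z=d$.

\begin{exam}[The rate $\sqrt\alpha$ occurs for an analytic target]\label{ex:sat}
Let $\cU=[-1,1]$, $\lambda:=\lambda_1$, $t_0\in I$, and
\[
 \bar u_0:=-\chi_{(0,t_0)},\qquad
 \bar q_0(t):=\lambda^{-2}\bigl(\cosh(\lambda(t_0-t))-1\bigr)\chi_{(0,t_0)}(t).
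\]
Then $-d''+\lambda^2d=0$, so $z$ is analytic in time. Suppose that
$\norm{\bar u_\alpha-\bar u_0}_1\le\sqrt\alpha$ for some small $\alpha$. The kernel
of $K$ is $1$-Lipschitz in $t$, so
$\abs{\bar q_\alpha'-\bar q_0'}\le\sqrt\alpha$. For $\abs{t-t_0}\le\sqrt\alpha$ it
follows that $\abs{\bar q_\alpha'}\le C\sqrt\alpha$, and thus
$\abs{\bar u_\alpha'}\le C/\sqrt\alpha$. Since $\bar u_0$ jumps by $1$ at $t_0$, we
have $\abs{\bar u_\alpha-\bar u_0}\ge1/4$ on an interval of length $c\sqrt\alpha$.
Together with Theorem~\ref{T:rate}, this proves
$\norm{\bar u_\alpha-\bar u_0}_1\asymp\sqrt\alpha$ as $\alpha\to0$.
\end{exam}

\begin{exam}[The measure condition is not necessary for $\kappa\le1$]
Let $\cU=[-1,1]$, $\bar u_0:=-1$ and $\bar q_0(t):=(T_e-t)e^{-1/t}$. Then
$\bar q_0>0$ on $I$, but \eqref{E:meas} fails for every $\kappa>0$. Choose a smooth
$\psi\le0$ with $\psi=-1$ on $(0,T_e/2)$ and $\psi(T_e)=0$. Then
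$P(\psi-\bar q_0/\alpha)=-1$ outside an interval of length $O(\alpha)$ at $T_e$.
Theorem~\ref{T:two} gives
\[
 \norm{\bar u_\alpha-\bar u_0}_1+\norm{\bar q_\alpha-\bar q_0}_\infty\le C\alpha .
\]
Hence the converse result \cite[Theorem 13]{Dan18} does not extend to any
$\kappa\le1$.
\end{exam}

\begin{exam}[Theorem~\ref{T:BV} fails for a disc]
Let $\cU$ be the unit disc in $\R^2=\mathbb C$. Take
$\bar q_0=Re^{\ii\vartheta}$ and $\bar u_0=-e^{\ii\vartheta}$, where $R$ and
$\vartheta$ are smooth on $(0,T_e]$, $R>0$ on $I$ and $R(T_e)=0$. Near $t=0$ let
$R=t^2/2$ and $\vartheta=\log\log(1/t)$. There,
\[
 \bar q_0''+\bar u_0=e^{\ii\vartheta}\bigl(2\ii t\vartheta'
 +\tfrac\ii2t^2\vartheta''-\tfrac12t^2\vartheta'^2\bigr).
\]
The derivative of this function is $O(1/(t\log^2t))$, which is integrable. So
$d\in W^{3,1}$ in \eqref{E:target}, and $z$ is regular. But $\bar u_0$ winds around
the circle infinitely often and has infinite variation.
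\end{exam}

\section{Bounded variation for nonlinear systems}

Lemma~\ref{L:norm} also gives a local regularity theorem, which allows a variable
coupling matrix and several independent variables.

\begin{theo}\label{T:local}
Let $\cU\subset\R^D$ be a closed convex polyhedron and $\mathcal O\subset\R^n$ be
open. Let $G$ be a locally Lipschitz field of symmetric positive definite matrices
on $\mathcal O$, and let $f\in BV_{\rm loc}(\mathcal O,\R^D)$. Suppose that
$u\in L^1_{\rm loc}(\mathcal O,\R^D)$ and $q\in W^{1,1}_{\rm loc}(\mathcal O,\R^D)$
satisfy
\[
 \Delta q=f-Gu\ \text{ in distributions},\qquad
 u(x)\in\operatorname*{argmin}_{a\in\cU}\ q(x)\cdot a\ \text{ a.e.}
\]
Then $u\in BV_{\rm loc}(\mathcal O,\R^D)$.
\end{theo}
\begin{proof}
Fix $x_0\in\mathcal O$, and let $\Phi$ be the norm of Lemma~\ref{L:norm} for
$G_0:=G(x_0)$. Choose a cutoff function $\zeta\ge0$, equal to $1$ near $x_0$, such
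that $\Phi((G-G_0)a)\le\abs a/2$ on its support for all $a\in\R^D$. For small
$h\in\R^n$ put $v:=u(\cdot+h)-u$ and $w:=q(\cdot+h)-q$.

We have $u=P(u-q/\epsilon)$ for every $\epsilon>0$. By Lemma~\ref{L:proj}, at almost
every point $v=-M(w-\epsilon v)$ for some $M\in\cM$. Use \eqref{E:key} and the
subgradient inequality at $w-\epsilon v$, and let $\epsilon\to0$. This gives
\[
 \Phi(w-sG_0v)\ge\Phi(w)+s\abs v\qquad\text{for all }s\ge0 .
\]
Let $[\,\cdot\,]_s$ denote the mean over balls of radius $\sqrt{2(n+2)s}$. By the
mean value formula, $([w]_s-w)/s$ is the convolution of $\Delta w$ with a
probability density supported in such a ball. So it tends to $\Delta w$ in
$L^1_{\rm loc}$ as $s\to0$. Jensen's inequality and the triangle inequality give
\[
 [\Phi(w)]_s\ge\Phi([w]_s)\ge\Phi(w)+s\abs v-\Phi([w]_s-w+sG_0v).
\]
Multiply by $\zeta/s$, integrate, and let $s\to0$. We obtain
\[
 \int\zeta\abs v\le\int\Phi(w)\Delta\zeta+\int\zeta\,\Phi(\Delta w+G_0v).
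\]
The first term on the right is $O(\abs h)$. In the second one,
\[
 \Delta w+G_0v=f(\cdot+h)-f-\bigl(G(\cdot+h)-G\bigr)u(\cdot+h)-(G-G_0)v,
\]
so this term is at most $C\abs h+\frac12\int\zeta\abs v$. Hence
$\int\zeta\abs v\le C\abs h$, and $u$ has bounded variation near $x_0$.
\end{proof}

If $\cU$ is a cone and $G=\mathrm{Id}$, the system in Theorem~\ref{T:local} is the
vectorial obstacle problem with $q$ constrained to the dual cone. The theorem then
says that $\Delta q$ has locally bounded variation. For the scalar obstacle
problem, this property goes back to \cite{BK74}.

We finally consider a control-affine system
\[
 \dot x=f_0(x)+\sum_{i=1}^Du_if_i(x),\qquad u(t)\in\cU,
\]
with smooth vector fields on $\R^N$ and a compact convex polytope $\cU$. An
\emph{extremal} is a trajectory $(x,u)$ together with a solution $p$ of
$-\dot p=(f_0'(x)+\sum u_if_i'(x))^\top p$ such that $u(t)$ minimizes
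$\sum a_i\,p(t)\cdot f_i(x(t))$ over $a\in\cU$ for almost all $t$. We write
$[f,g]:=g'f-f'g$.

\begin{coro}
Suppose that $[f_i,f_j]=0$ for $1\le i,j\le D$. Let $(x,u,p)$ be an extremal on an
open interval on which the matrix
\[
 G_{ij}(t):=-p(t)\cdot[f_j,[f_0,f_i]](x(t))
\]
is positive definite (the strict generalized Legendre--Clebsch condition). Then $u$
has bounded variation on every compact subinterval. In particular, if $u$ takes its
values in the vertices of $\cU$, it switches only finitely often on each of them.
\end{coro}
\begin{proof}
The matrix $G$ is symmetric by the Jacobi identity. For $q_i:=p\cdot f_i(x)$ we have
$\dot q_i=p\cdot[f_0,f_i](x)$ and
$\ddot q_i=p\cdot[f_0,[f_0,f_i]](x)-(Gu)_i$. Since $x$ and $p$ are locally
Lipschitz, Theorem~\ref{T:local} applies with $n=1$.
\end{proof}

The structure of optimal trajectories near a first-order singular trajectory with
controls in a polyhedron is studied in \cite{Lok14}. The corollary requires no
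information on the faces of $\cU$ that the control visits. If $G$ is allowed to
vanish, its conclusion is false, as Fuller's problem shows \cite{ZB94}.

\end{document}
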